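\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Oo}{\mathcal O}
\newcommand{\Ee}{\mathcal E}
\DeclarePairedDelimiterXPP{\E}[1]{\mathbb E}{\lbrace}{\rbrace}{}{#1}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
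\newcommand{\zero}{\mathbf 0}
\newcommand{\eqd}{\stackrel{\mathrm d}{=}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Decomposability of max-stable fields on trees]
{Decomposability of branch-stationary max-stable fields on rooted trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when a branch-stationary max-stable field on the \(b\)-ary tree,
\(2\leq b<\infty\), splits into independent fields of the same kind, and
whether its indecomposable pieces are unique, as they are on the integers.
For multiplicative cascades with mean-one offspring weights \((M_a)\) we
answer both questions. Outside one explicit family, which is always
indecomposable, the field is indecomposable if
\(\sum_a\exp(-\mathbb E\{M_a\log M_a\})\geq1\), and otherwise it is a
mixture of indecomposable fields in uncountably many ways. For the Gaussian
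branching random walk the transition occurs at edge variance \(2\log b\).
For variograms that are Bernstein functions of a letter-weighted tree
metric, we decide decomposability away from the critical case. Finally,
every non-empty metrisable compact convex set is affinely homeomorphic to a
closed face of the set of normalised branch-invariant tail measures.
\end{abstract}

\maketitle

\section{Introduction}

Fix a finite alphabet \(\A\) with \(b\geq2\) letters, and let \(\T=\A^*\) be
the tree of finite words, with root \(\varnothing\). Let
\(\eta=(\eta_v)_{v\in\T}\) be a max-stable field with unit Fr\'echet margins.
Other Fr\'echet indices reduce to this one by taking powers. By
\cite{deHaan}, \(\eta\) has a non-negative representer \(Z\) with
\(\E{Z_v}=1\), meaning that
\begin{equation}
  -\log\Pp\{x_v\eta_v\leq1,\ v\in K\}
  =\ell_K(x)
  =\E*{\max_{v\in K}x_vZ_v}
  \label{e:ell}
\end{equation}
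for non-empty finite \(K\subset\T\) and \(x\in[0,\infty)^K\). Write
\(B^uf=(f_{uv})_{v\in\T}\). Hashorva and Novikov \cite{HN} call \(\eta\)
\emph{branch-stationary}, and \(Z\) \emph{branch-BR stationary}, if
\(B^u\eta\eqd\eta\) for all \(u\in\T\). They characterise this property and
construct lognormal, cascade and cluster examples.

If \(\eta'\) and \(\eta''\) are independent branch-stationary max-stable
fields with unit Fr\'echet margins, then so is
\begin{equation}
  t\eta'\vee(1-t)\eta'',\qquad 0<t<1.
  \label{e:split}
\end{equation}
This field superposes two independent sources of shocks, each of which acts
in the same way on every subtree. We call \(\eta\) \emph{indecomposable} if
it has the law of \eqref{e:split} only when
\(\eta'\eqd\eta''\eqd\eta\), and \emph{decomposable} otherwise.

For stationary processes on Euclidean index sets, this notion is due to Wang,
Stoev and Roy \cite{WSR}; see \cite{Roy} for a related one. They show that the
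stationary components of a process are given by the invariant functions of
its non-singular flow. Hence indecomposability is ergodicity of the flow. On
\(\mathbb Z\), the decomposition into indecomposable processes is also unique
(Remark~\ref{r:line}). Both facts use invertible shifts, whereas the maps
\(B^u\) are not invertible and do not commute.

A test case is the basic example of \cite{HN},
\begin{equation}
  Z_v=\exp\{W_v-\Delta|v|/2\},
  \label{e:brw}
\end{equation}
where \(W_v\) is the sum of independent \(N(0,\Delta)\) variables attached to
the edges between \(\varnothing\) and \(v\). The same formula defines a
stationary max-stable field on the free group generated by \(\A\). Arano, Isono
and Marrakchi \cite[Theorem~A]{AIM} proved that the underlying Gaussian action
is ergodic for \(\Delta<8\log(2b-1)\) and dissipative for
\(\Delta>8\log(2b-1)\). On \(\T\), the representer \eqref{e:brw} is unbounded,
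and so not summable, for \(\Delta<8\log b\); see \cite{Biggins}. Either value
might be expected to govern decomposability on the tree.

\medskip
\noindent\textbf{Q1.}
\emph{Which cascade and lognormal representers generate indecomposable
fields?}
\medskip

The threshold for \eqref{e:brw} is smaller than both: the field is
indecomposable exactly when \(\Delta\leq2\log b\). For a general cascade with
offspring vector \((M_a)_{a\in\A}\), outside one explicit family, the
criterion is
\begin{equation}
  \sum_{a\in\A}\exp\bigl(-\E{M_a\log M_a}\bigr)\geq1.
  \label{e:kraft}
\end{equation}
The weights may be dependent, may have different laws and may vanish, and no
moment beyond the first is assumed. For identically distributed weights, the
boundary of \eqref{e:kraft} is the non-degeneracy threshold of Kahane and
Peyri\`ere \cite{KP}. The critical cascades are degenerate in their sense, but
they are still indecomposable.

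By Choquet's theorem, every branch-stationary max-stable field is a mixture of
indecomposable ones, in the sense that its tail measure is an average of
theirs.

\medskip
\noindent\textbf{Q2.}
\emph{Does the field determine this mixture?}
\medskip

For cascades it does so only when the field is itself indecomposable. Thus,
for \(2\log b<\Delta<8\log(2b-1)\), the field \eqref{e:brw} has uncountably
many decompositions, although it is the restriction of an indecomposable field
on the free group. The reason is that a subtree can be entered through any of
\(b\) letters. A component has to prescribe a past for each of them, and these
pasts are never observed together.

\medskip
\noindent\textbf{Q3.}
\emph{Which convex sets can be formed by the components of branch-stationary
fields?}
\medskip

On \(\mathbb Z\), every closed face of the set of normalised stationary tail
measures is a simplex. On \(\T\) we obtain every non-empty metrisable compact
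convex set, using only max-linear fields with range of dependence six.

To our knowledge, these questions have not been studied for monoid shifts.
Besides \cite{WSR}, the closest results are the ergodicity theorems for
non-singular Gaussian actions of groups in \cite{AIM,MV}. Our sufficient
condition for lognormal representers adapts the rotation argument of
\cite{AIM}. Probability-preserving actions of free monoids extend to the free
group \cite{BBD}, but \eqref{e:brw} shows that components on the tree need not
come from components of a given extension. The answer to Q3 may be compared
with the realisation of all metrisable Choquet simplices by invariant
probability measures \cite{Downarowicz}, and of all rational polytopes by
three-way transportation polytopes \cite{DO}.

Section~\ref{s:comp} identifies the components of a field with the bounded
common fixed points of \(b\) Markov operators, and gives a test for
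non-uniqueness. Section~\ref{s:casc} contains the results on Q1 and Q2, and
Section~\ref{s:face} answers Q3. All theorems and lemmas are proved in
Section~\ref{s:proofs}.

\section{Characterisation of components and a first example}
\label{s:comp}

Let \(\F=[0,\infty)^\T\) and \(\F^\circ=\F\setminus\{\zero\}\). Denote by
\(\Cc\) the cone of measures \(\nu\) on \(\F^\circ\) such that
\(\nu\{f:f_\varnothing>1\}<\infty\) and
\[
  \nu(cA)=c^{-1}\nu(A),
  \qquad
  \nu\bigl((B^a)^{-1}A\bigr)=\nu(A)
\]
for all measurable \(A\subset\F^\circ\), \(c>0\) and \(a\in\A\). Put
\[
  \K=\bigl\{\nu\in\Cc:\nu\{f:f_\varnothing>1\}=1\bigr\}.
\]
By \cite[Section~2]{HN}, the elements of \(\K\) are in bijection with the laws
of branch-stationary max-stable fields with unit Fr\'echet margins, through
\(\ell_K(x)=\nu\{f:\max_{v\in K}x_vf_v>1\}\). The tail measure of a
representer \(Z\) is
\[
  \nu_Z[F]=\int_0^\infty\E{F(rZ)}\,r^{-2}\dd r,
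  \qquad F\geq0,\quad F(\zero)=0.
\]

We give \(\K\) the topology of pointwise convergence of the functions
\(\ell_K\), which is weak convergence of the fields. Laws with fixed margins
are tight, and max-stability and branch stationarity pass to weak limits.
Hence \(\K\) is a metrisable compact convex set. The operation \eqref{e:split}
corresponds to \(t\nu'+(1-t)\nu''\), so the indecomposable fields are the
extreme points of \(\K\).

An \emph{extremal decomposition} of \(\nu\in\K\), or of its field, is a
probability measure \(\Lambda\) on the extreme points of \(\K\) with
\[
  \nu=\int\mu\,\Lambda(\dd\mu).
\]
At least one exists by Choquet's theorem, and an extreme point has only the
trivial one \cite{Phelps}. The extremal decompositions of \(\nu\) form a convex
set, so there is either one or uncountably many.

\begin{remark}
\label{r:line}
For a one-letter alphabet, a stationary field extends uniquely from
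\(\mathbb N_0\) to \(\mathbb Z\). There the shift is a bijection, and the
minimum of two invariant tail measures is invariant. The cone is then a
lattice, and extremal decompositions are unique by the Choquet--Meyer theorem
\cite[Section~10]{Phelps}.
\end{remark}

\begin{example}
Let \(\A=\{L,R\}\), and let \(H\) be a probability measure on \([0,1]\) with
mean \(1/2\). Take \(\eta_\varnothing\) and the pairs
\((\eta_{uL},\eta_{uR})\), \(u\in\T\), independent, each pair having Pickands
measure \(H\). This field is branch-stationary. For \(x<1/2<y\), exactly one
such measure \(H_{x,y}\) is carried by \(\{x,y\}\); these are the building
blocks used in \cite{MS}. The corresponding field is indecomposable, since both
fields in \eqref{e:split} inherit the independence of the blocks and the
restriction on the support of \(H\). The identity
\[
  \tfrac12H_{0,2/3}+\tfrac12H_{1/3,1}
  =\tfrac14H_{0,1}+\tfrac34H_{1/3,2/3}
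\]
shows that Remark~\ref{r:line} does not extend to two letters.
\end{example}

For the rest of this section, \(Z\) is a branch-BR stationary representer with
\(Z_\varnothing=1\). Random variables are measurable functions of \(Z\), taken
modulo null sets. For \(g=g(Z)\) and \(v\in\T\), set
\[
  \theta_vg=\one_{\{Z_v>0\}}\,g(B^vZ/Z_v),
  \qquad
  T_vg=Z_v\,\theta_vg.
\]
It is shown in \cite[Section~2]{HN} that \(\E{T_vg}=\E{g}\) for \(g\geq0\), and
that \(B^vZ=\zero\) almost surely on \(\{Z_v=0\}\). Thus \(T_v\) is an isometry
of \(L^1\), and \(T_uT_v=T_{uv}\). Define its adjoint \(P_v\) by
\[
  \E{g\,P_vh}=\E{h\,T_vg}.
\]
This is a positive operator on \(L^\infty\). It extends to all non-negative
variables, and
\begin{equation}
  P_v1=1,\qquad P_{uv}=P_vP_u,\qquad P_v(h\,\theta_vg)=g\,P_vh.
  \label{e:rules}
\end{equation}
Put
\[
  \Hh=\{h\in L^\infty:P_ah=h\text{ for every }a\in\A\}.
\]

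\begin{lemma}
\label{l:comp}
The formula
\[
  \nu^h[F]=\int_0^\infty\E{h\,F(rZ)}\,r^{-2}\dd r
\]
defines an affine bijection from \(\{h\in\Hh:0\leq h\leq1\}\) onto
\(\{\mu\in\Cc:\mu\leq\nu_Z\}\). In particular, \(\eta\) is indecomposable if
and only if \(\Hh\) consists of the constants.
\end{lemma}

When the extremal decomposition is unique, any two splittings of a field have a
common refinement. This principle is familiar from the study of compatible
measurements \cite{Plavala}. Here it yields an inequality that can be tested
without knowing the indecomposable fields.

\begin{lemma}
\label{l:test}
Suppose that \(\eta\) has only one extremal decomposition. If \(x,y\in\Hh\) and
\(|x|+|y|\leq1\), then
\[
  P_u|x|+P_{u'}|y|\leq1,\qquad u,u'\in\T.
\]
\end{lemma}

\section{Cascade and lognormal representers}
\label{s:casc}

\subsection{The entropy criterion for cascades}

Let \(M=(M_a)_{a\in\A}\) be a non-negative random vector with \(\E{M_a}=1\) for
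all \(a\). Given independent copies \((M_{u,a})_{a\in\A}\), \(u\in\T\), of
\(M\), the cascade
\begin{equation}
  Z_\varnothing=1,\qquad Z_{ua}=Z_uM_{u,a}
  \label{e:cascade}
\end{equation}
is branch-BR stationary \cite[Section~2.2]{HN}. Set
\[
  D_a=\E{M_a\log M_a}\in[0,\infty],
  \qquad
  \kappa(M)=\sum_{a\in\A}e^{-D_a}.
\]
We call \(M\) \emph{elementary} if, almost surely, at most one of its
coordinates is positive and each \(M_a\) is constant on \(\{M_a>0\}\).

\begin{theorem}
\label{t:casc}
Let \(2\leq b<\infty\), and let \(\eta\) be generated by the cascade
\eqref{e:cascade}.
\begin{enumerate}[(i)]
\item If \(\kappa(M)\geq1\), or if \(M\) is elementary, then \(\eta\) is
indecomposable.
\item If \(\kappa(M)<1\) and \(M\) is not elementary, then \(\eta\) is
decomposable and has uncountably many extremal decompositions.
\end{enumerate}
\end{theorem}

\begin{remark}
For elementary \(M\), put \(r_a=\Pp\{M_a>0\}\). Then \(\kappa(M)=\sum_ar_a\leq1\).
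If this sum is less than one, \(\eta\) is a max-autoregression directed towards
the root,
\[
  \eta_u=(1-\kappa(M))\,\xi_u\vee\max_{a\in\A}r_a\eta_{ua},
\]
with independent unit Fr\'echet innovations \(\xi_u\). These fields are the only
exceptions to \eqref{e:kraft}.
\end{remark}

\begin{example}
\label{x:brw}
Consider the Gaussian branching random walk in which edges labelled \(a\) have
variance \(q_a>0\). Here \(D_a=q_a/2\). The field is indecomposable if
\(\sum_ae^{-q_a/2}\geq1\), and it has uncountably many extremal decompositions
otherwise. For \eqref{e:brw}, the condition reads \(\Delta\leq2\log b\).
\end{example}

\begin{example}
Let the \(M_a\) be independent, equal to \(1/r\) with probability
\(r\in(0,1]\) and to zero otherwise. The support of \(Z\) is the percolation
cluster of the root, and \(\kappa(M)=br\). The field is decomposable exactly
when the percolation is subcritical. At \(r=1/b\) it is indecomposable, although
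\(Z\) has finite support of random shape.
\end{example}

\subsection{Lognormal representers}

Let \(W\) be a centred Gaussian field with \(W_\varnothing=0\), whose variogram
\(\Gamma(v,w)=\Var(W_v-W_w)\) satisfies \(\Gamma(uv,uw)=\Gamma(v,w)\) for all
\(u,v,w\in\T\). By \cite[Section~2.1]{HN},
\begin{equation}
  Z_v=\exp\{W_v-\sigma_v^2/2\},\qquad \sigma_v^2=\Var(W_v),
  \label{e:logn}
\end{equation}
is branch-BR stationary. Write \(d_\T\) for the graph distance. We say that
\(W\) has \emph{mixing increments} if
\[
  \lim_{n\to\infty}\ \sup_{d_\T(u,v)\geq n}
  \bigl|\Cov(W_{ua}-W_u,\,W_{va'}-W_v)\bigr|=0,
  \qquad a,a'\in\A.
\]
The next result is a counterpart on the tree of the ergodicity criterion
obtained by combining Theorems~B and~C of \cite{AIM}.

\begin{theorem}
\label{t:gauss}
If \(W\) has mixing increments and
\begin{equation}
  \sum_{v\in\T}e^{-s\sigma_v^2/2}=\infty
  \label{e:series}
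\end{equation}
for some \(s>1\), then the field generated by \eqref{e:logn} is indecomposable.
\end{theorem}

No value \(s<1\) would suffice, as \eqref{e:brw} with \(\Delta=2s^{-1}\log b\)
shows.

Give each edge labelled \(a\) a length \(q_a>0\), and let \(d_q\) be the
resulting path metric. For a Bernstein function \(\phi\) with \(\phi(0)=0\), the
function \(\phi(d_q)\) is a variogram of the above type \cite[Section~2.1]{HN}.

\begin{corollary}
\label{c:bern}
Let \(\Gamma=\phi(d_q)\) and \(c_\phi=\lim_{t\to\infty}\phi(t)/t\). The field
generated by \eqref{e:logn} is indecomposable if \(\sum_ae^{-c_\phi q_a/2}>1\),
and decomposable if \(\sum_ae^{-c_\phi q_a/2}<1\).
\end{corollary}

In particular, the fractional fields with variogram \(c\,d_\T^{2H}\) are
indecomposable for all \(c>0\) and \(0<H<1/2\). For non-linear \(\phi\), we do
not decide the case of equality, nor whether uniqueness fails in the
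decomposable case. For linear \(\phi\), both points are settled by
Example~\ref{x:brw}.

\section{Faces of the set of branch-invariant tail measures}
\label{s:face}

A convex set \(\K_0\subset\K\) is a \emph{face} if it contains \(\nu'\) and
\(\nu''\) whenever \(\nu',\nu''\in\K\) and \(t\nu'+(1-t)\nu''\in\K_0\) for some
\(0<t<1\). A face therefore records every splitting of each of its fields, and
its extreme points are indecomposable.

\begin{theorem}
\label{t:face}
Let \(2\leq b<\infty\), and let \(\mathsf X\) be a non-empty metrisable compact
convex subset of a Hausdorff locally convex space. Then \(\mathsf X\) is
affinely homeomorphic to a closed face of \(\K\). The face can be chosen so that
each of its fields is max-linear in countably many independent Fr\'echet
variables, and has independent restrictions to any two vertex sets at graph
distance greater than six.
\end{theorem}

\begin{example}
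Taking a disc for \(\mathsf X\), we obtain a field \(\eta\) and a circle of
distinct indecomposable fields \(\eta^{(z)}\), \(|z|=1\), such that
\[
  \eta\eqd\tfrac12\eta^{(z)}\vee\tfrac12\eta^{(-z)}
  \qquad\text{for every }z,
\]
with independent fields on the right. These are all the splittings of \(\eta\)
into two indecomposable fields.
\end{example}

\section{Proofs}
\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{l:comp}]
The measure \(\nu_Z\) is carried by \(\{f_\varnothing>0\}\). In the coordinates
\((f_\varnothing,f/f_\varnothing)\) it is the product of \(r^{-2}\dd r\) and the
law of \(Z\). A homogeneous measure \(\mu\leq\nu_Z\) is the product of
\(r^{-2}\dd r\) and the measure
\(A\mapsto\mu\{f:f_\varnothing>1,\ f/f_\varnothing\in A\}\), which is bounded
above by the law of \(Z\). Hence \(\mu=\nu^h\) for a unique \(h\) with
\(0\leq h\leq1\).

Let \(F\geq0\) with \(F(\zero)=0\). Since \(B^aZ=\zero\) on \(\{Z_a=0\}\), the
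substitution \(r\mapsto r/Z_a\) gives
\[
  \nu^h[F\circ B^a]
  =\int_0^\infty\E*{h\,T_a\bigl(F(rZ)\bigr)}\,r^{-2}\dd r
  =\nu^{P_ah}[F].
\]
Thus \(\nu^h\in\Cc\) if and only if \(h\in\Hh\). Finally, \(\Hh\) is a linear
space containing \(1\), and \(\nu_Z=\nu^h+\nu^{1-h}\). So \(\nu_Z\) is extreme
precisely when every \(h\in\Hh\) is constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:test}]
Let \(\Lambda\) be the extremal decomposition. For measurable
\(\varphi:\K\to[0,1]\), Lemma~\ref{l:comp} gives a unique \(J\varphi\in\Hh\) with
\[
  \int\varphi(\mu)\,\mu\,\Lambda(\dd\mu)=\nu^{J\varphi}.
\]
The map \(J\) extends to a positive linear map \(L^\infty(\Lambda)\to\Hh\) with
\(J1=1\).

Let \(h\in\Hh\) with \(0\leq h\leq1\). By Choquet's theorem, \(\nu^h\) and
\(\nu^{1-h}\) are represented by finite measures on the extreme points of
\(\K\). Their sum is \(\Lambda\), by uniqueness. Hence \(h=J\varphi\) for some
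\(0\leq\varphi\leq1\). It follows that \(J\) maps the unit ball of
\(L^\infty(\Lambda)\) onto that of \(\Hh\).

Write \(x+y=J\varphi\) and \(x-y=J\varphi'\) with \(|\varphi|,|\varphi'|\leq1\),
and put \(k=J(|\varphi+\varphi'|/2)\in\Hh\). Since
\(|\varphi+\varphi'|+|\varphi-\varphi'|\leq2\), we have \(|x|\leq k\) and
\(|y|\leq1-k\). Therefore \(P_u|x|\leq k\) and \(P_{u'}|y|\leq1-k\).
\end{proof}

For the critical case of Theorem~\ref{t:casc} we need an elementary fact about
random walks whose steps may have infinite variance.

\begin{lemma}
\label{l:walk}
Let \((S_n)\) be a random walk started at zero with integrable step \(X\). If
\(\E{X}\leq0\) and \(\E{e^{-X}}<\infty\), then
\(\liminf_n\Pp\{S_n\leq0\}>0\).
\end{lemma}

\begin{proof}
We may assume that \(\Pp\{X\neq0\}>0\). The function
\(\varphi(t)=\E{e^{-tX}}-1\) is continuous on \([0,1]\), and
\(\varphi(t)\geq\E{e^{-tX}-1+tX}\). By Fatou's lemma, there is \(c>0\) with
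\(\varphi(t)\geq ct^2\) for small \(t\). Since
\((1-e^{-x})^2\leq2(e^{-x}-1+x)\) for \(x\geq0\), we have, for \(t\leq1/4\),
\[
  \varphi(2t)
  =2\varphi(t)+\E{(e^{-tX}-1)^2}
  \leq4\varphi(t)+t^2\,\E{X^2e^{-X/2}\one_{\{X<0\}}}.
\]
Thus \(\varphi(2t)\leq C\varphi(t)\) for some \(C\) and all small \(t\). For
large \(n\), choose \(t_n\to0\) with \(\varphi(t_n)=1/n\). Then
\(\E{e^{-t_nS_n}}\geq2\) and \(\E{e^{-2t_nS_n}}\leq e^C\). By the
Cauchy--Schwarz inequality,
\[
  1\leq\E{e^{-t_nS_n}\one_{\{S_n\leq0\}}}
  \leq\bigl(e^C\,\Pp\{S_n\leq0\}\bigr)^{1/2}.\qedhere
\]
\end{proof}

In the next two proofs, a vector \((p_a)_{a\in\A}\) is extended to words by
\(p_{a_1\cdots a_n}=p_{a_1}\cdots p_{a_n}\), and we write
\[
  \omega_v=p_vZ_v.
\]

\begin{proof}[Proof of Theorem~\ref{t:casc}(i)]
Suppose first that \(M\) is elementary and \(\kappa(M)<1\). Then the support of
\(Z\) is the path from the root to a random vertex \(V\), and \(V\) determines
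\(Z\). Moreover, \(\Pp\{V=av\}=r_a\Pp\{V=v\}>0\) and
\(T_a\one_{\{V=v\}}=r_a^{-1}\one_{\{V=av\}}\). Viewing \(h\) as a function of
\(V\), we get \(P_ah(v)=h(av)\). So every \(h\in\Hh\) is constant.

Now let \(\kappa(M)\geq1\), and take the probability vector
\(p_a=e^{-D_a}/\kappa(M)\). Let \(h\in\Hh\) with \(\E{h}=0\) and \(|h|\leq1\). By
Lemma~\ref{l:comp}, it suffices to show that \(h=0\). Put
\[
  \mathcal G_n=\sigma(Z_v:|v|\leq n),
  \qquad
  \Sigma_n=\sum_{|v|=n}\omega_v,
  \qquad
  H_n=\sum_{|v|=n}\omega_v\,\theta_vh.
\]
Since \(\E{h\,T_vh}=\E{h^2}\) for all \(v\),
\begin{equation}
  \E{h^2}=\E{hH_n}.
  \label{e:energy}
\end{equation}
Given \(\mathcal G_n\), the variables \(\theta_vh\), \(|v|=n\), are independent
and centred. The martingale \(\Sigma_n\) has an almost sure limit
\(\Sigma_\infty=\sum_{|v|=n}\omega_v\theta_v\Sigma_\infty\), and so
\(\E{\Sigma_\infty\mid\mathcal G_n}=\Sigma_n\E{\Sigma_\infty}\).

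If \(\E{\Sigma_\infty}>0\), it follows that \((\Sigma_n)\) is uniformly
integrable. With \(h_n=\E{h\mid\mathcal G_n}\), which converges boundedly to
\(h\), \eqref{e:energy} gives
\[
  \E{h^2}=\E{(h-h_n)H_n}\leq\E{|h-h_n|\Sigma_n}\longrightarrow0.
\]

It remains to treat the case \(\Sigma_\infty=0\) almost surely. By
\eqref{e:energy} and two applications of the Cauchy--Schwarz inequality,
\begin{equation}
  \E{h^2}\leq\E*{\Bigl(\sum_{|v|=n}\omega_v^2\Bigr)^{1/2}}\leq I_n^{1/2},
  \qquad
  I_n=\E*{\sum_{|v|=n}\frac{\omega_v^2}{\Sigma_n}},
  \label{e:overlap}
\end{equation}
where \(0/0=0\). The quantity \(I_n\) is a size-biased form of the replica
overlap of directed polymers \cite{CSY}. We estimate it with the spinal
decomposition of \cite{Lyons}, read towards the root.

Let \(\mathbb Q_n\) be the law of a cascade with a marked vertex
\(\xi\in\A^n\), given by
\(\mathbb Q_n[F(Z,\xi)]=\sum_{|v|=n}\E{\omega_vF(Z,v)}\). Let
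\((a_k,M^{k})\), \(k\geq1\), be independent pairs with
\[
  \E{F(a_k,M^k)}=\sum_{a\in\A}p_a\E{M_aF(a,M)}.
\]
Let \(\Sigma^{k,a}\) be copies of \(\Sigma_{k-1}\), independent of each other and
of these pairs. Define
\[
  S_n=\sum_{k=1}^n\log(p_{a_k}M^k_{a_k}),
  \qquad
  Y_n=1+\sum_{k=1}^ne^{-S_k}\sum_{a\neq a_k}p_aM^k_a\,\Sigma^{k,a}.
\]
Group the vertices of generation \(n\) by their last common ancestor with
\(\xi\). This shows that \((\omega_\xi,\Sigma_n/\omega_\xi)\) has, under
\(\mathbb Q_n\), the law of \((e^{S_n},Y_n)\). In particular,
\(I_n=\E{1/Y_n}\).

The sequence \(Y_n\) increases to a limit \(Y_\infty\), and
\(\Pp\{Y_\infty<\infty\}\in\{0,1\}\) by Kolmogorov's zero--one law. For every
\(C>0\),
\[
  \Pp\{S_n\leq0\}
  \leq\Pp\{Y_\infty>C\}+\mathbb Q_n\{\Sigma_n\leq C\}
  =\Pp\{Y_\infty>C\}+\E{\Sigma_n\one_{\{\Sigma_n\leq C\}}},
\]
and the last term tends to zero. If \(Y_\infty\) were finite, we would thus have
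\(\Pp\{S_n\leq0\}\to0\). This contradicts Lemma~\ref{l:walk}, because \(S_1\) is
integrable with
\[
  \E{S_1}=\sum_{a:p_a>0}p_a(\log p_a+D_a)=-\log\kappa(M)\leq0,
  \qquad
  \E{e^{-S_1}}\leq b.
\]
Hence \(Y_\infty=\infty\) almost surely and \(I_n\to0\). By \eqref{e:overlap},
\(h=0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:casc}(ii)]
We construct \(x,y\in\Hh\) that violate the inequality of Lemma~\ref{l:test}.
Both are read off near the vertex at which \(\omega\) is maximal. Anchoring a
field at its first maximum is a standard device in extreme value theory; see
\cite{BP}.

Write \(\Pp_v\) for the probability measure \(Z_v\,\dd\Pp\), and \(\mathbb E_v\)
for its expectation. Let
\[
  \Oo_v=\sigma(Z_u:u=v\text{ or }u\notin v\T).
\]
Given \(\Oo_v\), on \(\{Z_v>0\}\), the field \(B^vZ/Z_v\) has the law of \(Z\).
Therefore \(P_v\) integrates out the coordinates generating \(\Oo_v\) with
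respect to \(\Pp_v\). In particular, \(P_vf=\mathbb E_v\{f\}\) if \(f\) is
\(\Oo_v\)-measurable, and \(P_u\) maps \(\Oo_{uv}\)-measurable variables to
\(\Oo_v\)-measurable ones. Also, \(\theta_u\) maps \(\Oo_v\)-measurable
variables to \(\Oo_{uv}\)-measurable ones.

\smallskip
\emph{Step 1: a supermartingale along ancestral lines.}
As \(\kappa(M)<1\), we can choose \(p_a>e^{-D_a}\) with \(\sum_ap_a<1\). Then
\(\sum_v\omega_v\) is integrable. So \(\omega^*=\max_v\omega_v\) is attained and
integrable.

By monotone convergence, \(s^{-1}(\E{M_a^{1-s}}-1)\to-D_a\) as
\(s\downarrow0\), also when \(D_a=\infty\). We may therefore fix \(s\in(0,1)\)
with
\[
  \rho:=\max_{a\in\A}\mathbb E_a\{\omega_a^{-s}\}
  =\max_{a\in\A}p_a^{-s}\E{M_a^{1-s}}<1.
\]
Put \(N_\varnothing=0\) and, for \(v\neq\varnothing\),
\[
  N_v=\sup_{u\notin v\T}\frac{\omega_u}{\omega_v},
\]
with \(N_v=\infty\) on \(\{Z_v=0\}\). H\"older's inequality gives
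\(\mathbb E_a\{N_a^s\}\leq p_a^{-s}(\E{\omega^*})^s<\infty\). Define
\[
  C=\frac{\max_a\mathbb E_a\{N_a^s\}}{1-\rho},
  \qquad
  V_v=N_v^s+C\omega_v^{-s},
  \qquad
  \lambda=(100C)^{1/s},
  \qquad
  U_v=(1-\lambda^{-s}V_v)^+.
\]
The variables \(V_v\) and \(U_v\) are \(\Oo_v\)-measurable. On \(\{Z_a>0\}\) we
have \(N_{av}=\max\{\theta_aN_v,\ N_a\theta_a(\omega_v^{-1})\}\), and hence
\[
  V_{av}\leq\theta_a(N_v^s)+(N_a^s+C\omega_a^{-s})\,\theta_a(\omega_v^{-s}).
\]
Since \(\mathbb E_a\{N_a^s+C\omega_a^{-s}\}\leq C\), \eqref{e:rules} and
Jensen's inequality yield
\begin{equation}
  P_aV_{av}\leq V_v,
  \qquad
  P_aU_{av}\geq U_v,
  \qquad a\in\A,\quad v\in\T.
  \label{e:super}
\end{equation}

Fix a word \(u\), and write \(u=u_kv_k\) with \(|v_k|=k\). By \eqref{e:super},
the variables \(\theta_{u_k}V_{v_k}\), \(0\leq k\leq|u|\), form a non-negative
\(\Pp_u\)-supermartingale for the filtration \(\sigma(B^{u_k}Z/Z_{u_k})\). Its
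initial value is \(V_\varnothing=C\). The maximal inequality shows that the event
\[
  G_u=\bigl\{\theta_{u_k}U_{v_k}\geq\tfrac9{10}
  \text{ for }0\leq k\leq|u|\bigr\}\in\Oo_u
\]
satisfies
\begin{equation}
  \Pp_u\{G_u\}\geq1-10C\lambda^{-s}=\tfrac9{10}.
  \label{e:good}
\end{equation}

\smallskip
\emph{Step 2: the anchor.}
Order \(\T\) by length, and words of equal length lexicographically. Adding a
common prefix preserves this order. Let \(\tau\) be the first vertex with
\(\omega_\tau=\omega^*\), and put
\[
  E_m=\{|\tau|=m,\ \omega^*\geq\lambda\}.
\]
If \(U_v>0\), then \(Z_v>0\) and \(\omega_u<\lambda\omega_v\) for all
\(u\notin v\T\). If also \(\theta_v\one_{E_m}=1\), the maximum of \(\omega\) over
\(v\T\) is at least \(\lambda\omega_v\). All maximisers then lie in \(v\T\), and
we obtain
\begin{equation}
  U_v\,\theta_v\one_{E_m}>0
  \quad\Longrightarrow\quad
  \tau\in v\A^m\ \text{ and }\ \omega^*\geq\lambda\omega_v.
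  \label{e:anchor}
\end{equation}
For fixed \(m\), the events on the left are therefore disjoint as \(v\) varies.

Since \(\rho<1\), we have \(\Pp\{\omega_a>1\}>0\). Multiplying along a ray shows
that \(\omega^*\) is an unbounded random variable. Hence
\(\Pp\{E_{m_0}\}>0\) for some \(m_0\). Choose \(n\geq1\) with \(\rho^n<9/10\).
For \(u\in\A^n\) we have \(\Pp_u\{\omega_u<1\}\leq\rho^n\). By \eqref{e:good} and
independence, the event
\[
  G_u\cap\{\omega_u\geq1\}\cap\{\theta_u\one_{E_{m_0}}=1\}
\]
has positive probability. By \eqref{e:anchor}, these \(b^n\) events are disjoint
subsets of \(E_m\), where \(m=m_0+n\). Take two of them, \(F\) and \(F'\), with
\(\Pp\{F\}\leq\Pp\{F'\}\), and set
\[
  g=\one_F-\frac{\Pp\{F\}}{\Pp\{F'\}}\one_{F'}.
\]
Then \(\E{g}=0\), \(|g|\leq\one_{E_m}\), and \(g=1\) on \(F\).

\smallskip
\emph{Step 3: a centred variable in the past.}
There is a letter \(c\) for which \(\Oo_c\) is not \(\Pp_c\)-trivial. Suppose
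otherwise. Then each \(M_a\) is constant on \(\{M_a>0\}\). As \(M\) is not
elementary, \(\Pp\{Z_a>0,Z_{a'}>0\}>0\) for some \(a\neq a'\). Under \(\Pp_a\),
given \(Z_{a'}>0\), the field \(B^{a'}Z/Z_{a'}\) is an \(\Oo_a\)-measurable copy
of \(Z\). So \(Z\) is deterministic and \(\kappa(M)=b\), a contradiction.

Take \(A\in\Oo_c\) with \(0<\Pp_c\{A\}<1\). Fix any letter \(a_0\), and let
\(u=c^ka_0\). Under \(\Pp_u\), the indicators \(\theta_{c^j}\one_A\),
\(0\leq j<k\), are independent with mean \(\Pp_c\{A\}\), and they are
\(\Oo_u\)-measurable. For large \(k\), every cell of the partition that they
generate has \(\Pp_u\)-probability at most \(1/20\). By \eqref{e:good}, we can
then split \(G_u\) into two events \(G^+,G^-\in\Oo_u\), each of
\(\Pp_u\)-probability at least \(2/5\). The variable
\[
  \zeta=\frac9{25}
  \left(\frac{\one_{G^+}}{\Pp_u\{G^+\}}-\frac{\one_{G^-}}{\Pp_u\{G^-\}}\right)
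\]
satisfies
\begin{equation}
  |\zeta|\leq\tfrac9{10}\one_{G_u},
  \qquad
  \mathbb E_u\{\zeta\}=0,
  \qquad
  \mathbb E_u\{|\zeta|\}=\tfrac{18}{25}.
  \label{e:zeta}
\end{equation}

\smallskip
\emph{Step 4: extension to all pasts.}
We construct \(\Oo_v\)-measurable variables \(\chi_v\), \(v\in\T\), such that
\begin{equation}
  \chi_u=\zeta,
  \qquad
  |\chi_v|\leq U_v,
  \qquad
  P_a\chi_{av}=\chi_v
  \quad\text{for all }a\in\A,\ v\in\T,
  \label{e:chi}
\end{equation}
and \(\chi_v=0\) unless \(v\) ends with \(a_0\).

For the suffixes \(v_j\) of \(u=u_jv_j\), put \(\chi_{v_j}=P_{u_j}\zeta\). The
definition of \(G_u\) gives \(|\zeta|\leq\theta_{u_j}U_{v_j}\), so
\(|\chi_{v_j}|\leq U_{v_j}\). By \eqref{e:rules}, the last identity in
\eqref{e:chi} holds whenever \(av\) is a suffix of \(u\). Also
\(\chi_\varnothing=\mathbb E_u\{\zeta\}=0\).

If \(av\) is not a suffix of \(u\), define, by induction on the length,
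\[
  \chi_{av}=U_{av}\,\theta_a\!\left(\frac{\chi_v}{P_aU_{av}}\right),
\]
with \(0/0=0\). By \eqref{e:super}, the quotient has modulus at most one. Thus
\(|\chi_{av}|\leq U_{av}\), and \(P_a\chi_{av}=\chi_v\) by \eqref{e:rules}. A
word ending with a letter other than \(a_0\) is reached from
\(\chi_\varnothing=0\) by this recursion alone, so its variable vanishes.

\smallskip
\emph{Step 5: conclusion.}
Repeat Steps 3 and 4 with a letter \(a_0'\neq a_0\), obtaining \(u'\),
\(\zeta'\) and \((\chi'_v)\). Set
\[
  x=\sum_{v\in\T}\chi_v\,\theta_vg,
  \qquad
  y=\sum_{v\in\T}\chi'_v\,\theta_vg.
\]
By \eqref{e:anchor}, at most one \(v\) has \(U_v\theta_vg\neq0\). For that
\(v\), at most one of \(\chi_v\) and \(\chi'_v\) is non-zero. Consequently,
\begin{equation}
  |x|+|y|\leq1,
  \qquad
  |x|\geq|\zeta|\,\theta_u|g|,
  \qquad
  |y|\geq|\zeta'|\,\theta_{u'}|g|.
  \label{e:xy}
\end{equation}

Fix \(a\in\A\). By dominated convergence, \(P_a\) may be applied to \(x\) term
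by term. The term at the root is zero. If \(v\) begins with a letter other than
\(a\), then \(\chi_vT_af\) is \(\Oo_v\)-measurable for every \(f\in L^1\), while
\(\E{\theta_vg\mid\Oo_v}=0\). Hence \(P_a(\chi_v\theta_vg)=0\). For the
remaining terms, \eqref{e:rules} and \eqref{e:chi} give
\[
  P_a(\chi_{av}\,\theta_{av}g)=\theta_vg\;P_a\chi_{av}=\chi_v\,\theta_vg.
\]
Thus \(P_ax=x\). We conclude that \(x\in\Hh\), and likewise \(y\in\Hh\). By
\eqref{e:zeta} and \eqref{e:xy},
\[
  P_u|x|+P_{u'}|y|\geq\tfrac{36}{25}|g|,
\]
which exceeds one on \(F\). By Lemma~\ref{l:test}, \(\eta\) has more than one
extremal decomposition. It therefore has uncountably many, and it is
decomposable.
\end{proof}

For a centred Gaussian variable \(\xi\), write
\(\Ee(\xi)=\exp\{\xi-\Var(\xi)/2\}\). We use two standard facts from
\cite{Janson}. First, the variables \(\Ee(\xi)\), with \(\xi\) a finite linear
combination of the \(W_v\), span a dense subspace of \(L^2(\sigma(W))\). Second,
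\(\E{\Ee(\xi)\mid W}=\Ee(\E{\xi\mid W})\) whenever \(\xi\) and \(W\) are jointly
Gaussian.

\begin{proof}[Proof of Theorem~\ref{t:gauss}]
Fix a finite sum \(\xi=\sum_wc_wW_w\), and put
\(\xi_v=\sum_wc_w(W_{vw}-W_v)\). Then
\begin{equation}
  T_v\Ee(\xi)=\Ee(W_v+\xi_v),
  \label{e:wick}
\end{equation}
since both sides are constant multiples of \(e^{W_v+\xi_v}\) with mean one. For a
finitely supported probability vector \(\pi\) on \(\T\), let
\[
  F_\pi=\sum_v\pi_v\bigl(\Ee(W_v+\xi_v)-\Ee(W_v)\bigr).
\]
Every \(h\in\Hh\) satisfies \(\E{h(\Ee(\xi)-1)}=\E{hF_\pi}\). It suffices to prove
that \(\inf_\pi\E{|F_\pi|}=0\). Indeed, \(h-\E{h}\) is then orthogonal to every
\(\Ee(\xi)\), and hence vanishes.

We use the rotation from \cite[Proposition~2.5]{AIM}. Choose \(t>1\) and
\(r\in(1,2]\) with \(rt^2=s\), and put \(\gamma=(1-t^{-2})^{1/2}\). Realise
\(W\) as \(t^{-1}W'+\gamma W''\), where \(W'\) and \(W''\) are independent
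copies of \(W\). Let \(\xi''_v\) be formed from \(W''\) as \(\xi_v\) is from
\(W\). Then \(\E{tW'_v\mid W}=W_v\) and \(\E{\xi''_v/\gamma\mid W}=\xi_v\), so
\[
  F_\pi=\E*{\sum_vy_v\varepsilon_v\Bigm|W},
  \qquad
  y_v=\pi_v\Ee(tW'_v),
  \quad
  \varepsilon_v=\Ee(\xi''_v/\gamma)-1.
\]
The numbers
\(\E{\varepsilon_u\varepsilon_v}=\exp\{\gamma^{-2}\Cov(\xi_u,\xi_v)\}-1\) are
bounded. As the increments are mixing, they tend to zero uniformly as
\(d_\T(u,v)\to\infty\). The tree has bounded degree. Hence, for each
\(\delta>0\), there is a constant \(C_\delta\), not depending on \(\pi\), with
\[
  \E*{\Bigl(\sum_vy_v\varepsilon_v\Bigr)^2\Bigm|W'}
  \leq\delta^2\Bigl(\sum_vy_v\Bigr)^2+C_\delta^2\sum_vy_v^2.
\]
Taking square roots, and using \(r\leq2\) and Jensen's inequality, we get
\[
  \E{|F_\pi|}\leq\delta+C_\delta\Bigl(\sum_v\E{y_v^r}\Bigr)^{1/r},
  \qquad
  \E{y_v^r}=\pi_v^r\,e^{(r-1)s\sigma_v^2/2}.
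\]
For finite \(K\subset\T\), put \(S_K=\sum_{v\in K}e^{-s\sigma_v^2/2}\) and take
\(\pi_v=S_K^{-1}e^{-s\sigma_v^2/2}\) on \(K\). Then
\(\sum_v\E{y_v^r}=S_K^{1-r}\), which tends to zero as \(K\uparrow\T\) by
\eqref{e:series}. Since \(\delta\) was arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:bern}]
Consider two distinct edges, of lengths \(q\) and \(q'\), whose nearest
endpoints are at \(d_q\)-distance \(d\). The covariance of their increments is
\[
  \pm\tfrac12\bigl\{\phi(d+q+q')-\phi(d+q)-\phi(d+q')+\phi(d)\bigr\}.
\]
It tends to zero as \(d\to\infty\), because \(\phi'\) decreases to \(c_\phi\).
So the increments are mixing.

If \(\sum_ae^{-c_\phi q_a/2}>1\), choose \(s>1\) and \(c>c_\phi\) with
\(\sum_ae^{-scq_a/2}\geq1\). The function \(\phi(t)-ct\) is bounded above. Hence
the contributions of the generations to \eqref{e:series} are bounded away from
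zero, and Theorem~\ref{t:gauss} applies.

Now let \(\sum_ae^{-c_\phi q_a/2}<1\). The function
\(\phi_0(t)=\phi(t)-c_\phi t\) is again a Bernstein function. We can therefore
write \(W=W^1+W^2\), with independent summands that vanish at the root and have
variograms \(c_\phi d_q\) and \(\phi_0(d_q)\). By Example~\ref{x:brw} and
Lemma~\ref{l:comp}, the space \(\Hh\) associated with \(W^1\) contains a
non-zero centred variable \(h^1\). Put \(h=\E{h^1\mid W}\).

For \(\xi\) as in the preceding proof, let \(\xi^1\) be the same combination of
the \(W^1_v\). By independence, \(\E{h\Ee(\xi)}=\E{h^1\Ee(\xi^1)}\). Thus \(h\)
is centred and non-zero. Applying this identity to \(W_a+\xi_a\), and using
\eqref{e:wick} for both \(W\) and \(W^1\), we obtain
\[
  \E{h\,T_a\Ee(\xi)}
  =\E{h^1\Ee(W^1_a+\xi^1_a)}
  =\E{h^1\Ee(\xi^1)}
  =\E{h\Ee(\xi)}.
\]
Hence \(h\in\Hh\), and the field is decomposable by Lemma~\ref{l:comp}.
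\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:face}]
We describe \(\mathsf X\) by countably many linear equations, and then encode
these equations as branch invariance.

\smallskip
\emph{Step 1: a linear system.}
The space of continuous affine functions on \(\mathsf X\) is separable. Fix a
countable dense \(\mathbb Q\)-linear subspace \(\mathsf A\) containing \(1\), and
let \((g_n)_{n\geq1}\) list its elements with values in \([0,1]\). Define
\(y:\mathsf X\to\ell^1\) by
\[
  y_{2n-1}(z)=2^{-n}g_n(z),
  \qquad
  y_{2n}(z)=2^{-n}(1-g_n(z)).
\]
This map is affine, injective and norm-continuous. Let \((e_{ij})_{i\geq1}\),
\(j\in\mathbb Z\), list the finitely supported rational vectors that annihilate
\(y(\mathsf X)\). We claim that
\begin{equation}
  y(\mathsf X)=
  \Bigl\{y\in\ell^1:y\geq0,\ \sum_iy_i=1,\
  \sum_ie_{ij}y_i=0\text{ for all }j\Bigr\}.
  \label{e:system}
\end{equation}

One inclusion is clear. Let \(y\) belong to the right-hand side. The equations
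force the numbers \(2^n(y_{2n-1}+y_{2n})\) to coincide, so they all equal one.
They also show that \(g_n\mapsto2^ny_{2n-1}\) respects rational linear
relations. This assignment thus extends to a \(\mathbb Q\)-linear functional
\(\Phi\) on \(\mathsf A\). If \(g_n=1\), then \(y_{2n}=0\) is one of the
equations, whence \(\Phi(1)=1\). Every non-negative element of \(\mathsf A\) is a
positive rational multiple of some \(g_n\), so \(\Phi\) is positive. Therefore
\(\Phi\) extends by continuity to a positive unital functional on the continuous
affine functions. Such a functional is evaluation at a point \(z\in\mathsf X\);
see \cite{Alfsen}. Then \(y=y(z)\), which proves \eqref{e:system}.

\smallskip
\emph{Step 2: the shapes.}
Choose distinct numbers \(r_i\in(0,1)\), \(i\geq1\), distinct numbers
\(s_j\in(0,1)\), \(j\in\mathbb Z\), and \(\beta_j>0\) with
\(\sum_{j\in\mathbb Z}\beta_j=1\). Put
\[
  m_i=1+r_i+\sum_js_j\beta_j,
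  \qquad
  c_{ij}=\epsilon_jm_ie_{ij},
\]
where \(\epsilon_j>0\) is so small that \(|c_{ij}|\leq1/2\) for all \(i\).

Fix a letter \(L\). Let \(\langle c;f,f'\rangle\) denote the configuration with
root value \(c\) whose shift by \(L\) is \(f\), and whose shift by every other
letter is \(f'\). Define
\[
\begin{aligned}
  \delta&=\langle1;\zero,\zero\rangle,
  &\qquad
  \psi_{ij}&=\langle r_i;(1+c_{ij})\varphi_j,(1-c_{ij})\varphi_j\rangle,\\
  \varphi_j&=\langle1;s_j\delta,s_j\delta\rangle,
  &
  \vartheta_{ij}&=\langle0;\beta_j\psi_{ij},\beta_{j+1}\psi_{i,j+1}\rangle.
\end{aligned}
\]
For \(u\in\T\), let \(\vartheta^u_{ij}\) vanish outside \(u\T\) and satisfy
\(B^u\vartheta^u_{ij}=\vartheta_{ij}\). Let \(\mathcal S\) consist of \(\delta\)
and all \(\varphi_j\), \(\psi_{ij}\) and \(\vartheta^u_{ij}\).

No two of these configurations are proportional. The support determines the type
and the word \(u\). Ratios of coordinates of \(\varphi_j\) determine \(s_j\), and
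those of \(\psi_{ij}\) determine both \(s_j\) and \(r_i\). Finally,
\(\vartheta_{ij}\) is identified by its shift by \(L\).

\smallskip
\emph{Step 3: the face.}
Let \(\K_0\) be the set of \(\nu\in\K\) carried by
\(\{rf:r>0,\ f\in\mathcal S\}\). It is a face of \(\K\). Write \(\nu_f\) for the
image of \(r^{-2}\dd r\) under \(r\mapsto rf\), with \(\nu_\zero=0\). Then
\(\nu_{cf}=c\nu_f\), and the image of \(\nu_f\) under \(B^a\), restricted to
\(\F^\circ\), is \(\nu_{B^af}\). Every element of \(\K_0\) has the form
\(\nu=\sum_{f\in\mathcal S}n(f)\nu_f\), with unique weights
\(n(f)\in[0,\infty)\).

Comparing weights ray by ray, we see that such a sum is branch-invariant if and
only if
\[
\begin{aligned}
  n(\vartheta^u_{ij})&=n(\vartheta^{au}_{ij}),\\
  n(\psi_{ij})&=\beta_jn(\vartheta_{ij})=\beta_jn(\vartheta_{i,j-1}),\\
  n(\varphi_j)&=\sum_i(1+c_{ij})n(\psi_{ij})=\sum_i(1-c_{ij})n(\psi_{ij}),\\
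  n(\delta)&=\sum_js_jn(\varphi_j)
\end{aligned}
\]
for all \(i,j,u,a\). The first two lines say that \(n(\vartheta^u_{ij})=x_i\) and
\(n(\psi_{ij})=\beta_jx_i\) for a non-negative sequence \(x\). The third then says
that
\[
  x\in\ell^1,
  \qquad
  \sum_ic_{ij}x_i=0,
  \qquad
  n(\varphi_j)=\beta_j\sum_ix_i,
\]
and the fourth determines \(n(\delta)\). For these weights,
\[
  \nu\{f:f_\varnothing>1\}
  =n(\delta)+\sum_jn(\varphi_j)+\sum_{i,j}r_in(\psi_{ij})
  =\sum_im_ix_i.
\]
By \eqref{e:system}, the choice \(x_i=y_i(z)/m_i\) defines an affine bijection
from \(\mathsf X\) onto \(\K_0\).

The configurations \(\delta\), \(\varphi_j\) and \(\psi_{ij}\) are bounded by two,
and \(\vartheta^u_{ij}\leq2(\beta_j+\beta_{j+1})\). A finite set \(K\) meets the
support of \(\vartheta^u_{ij}\) for only finitely many \(u\). It follows that
\[
  \ell_K(t)=\sum_{f\in\mathcal S}n(f)\max_{v\in K}t_vf_v
\]
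is given by a bounded linear functional of \(x\in\ell^1\). The bijection is thus
continuous. As \(\mathsf X\) is compact, it is a homeomorphism and \(\K_0\) is
closed.

Finally, the field with tail measure \(\nu\) is
\(\eta_v=\bigvee_{f\in\mathcal S}n(f)f_v\,\xi_f\), with independent unit
Fr\'echet variables \(\xi_f\). The support of each \(f\in\mathcal S\) has
diameter at most six, which gives the asserted independence.
\end{proof}

\end{document}
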